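\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Span}{span}

\title{Smoothed analysis of the simplex method without independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a shadow vertex simplex method takes a polynomial expected number of pivots on jointly Gaussian data with arbitrary correlations, provided that every linear functional of rank at most two has non-negligible variance. This is the rank-two version of the global small-ball condition under which Nie bounded the minimum singular value, and it allows the covariance to be highly singular. With $n$ constraints, $d$ variables and variance bound $\sigma^2$, the expected size of the shadow on a fixed plane is $O(\sigma^{-1}d^5\log^2(n/\sigma))$.

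As an application, the $nd$ independent Gaussian variables in the shadow bound of Spielman and Teng can be replaced by $7d$ of them, acting through a linear map that is fixed before the input is chosen. We also show that $d^{o(1)}$ variables never suffice.
\end{abstract}

\section{Introduction}

Smoothed analysis explains the performance of an algorithm by the noise in its input, and it usually assumes that every input number receives its own noise. Nie \cite{Nie} showed that the minimum singular value of a Gaussian matrix can be controlled with no independence at all: it is enough that every bilinear form is anti-concentrated. We prove a theorem of the same kind for the problem with which smoothed analysis began, the running time of the simplex method.

Throughout, $n>d\ge2$, and $a_1,\ldots,a_n$ are the rows of a real $n\times d$ matrix $A$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle Z,A\rangle=\mathrm{Tr}(Z^TA)$. The letter $C$ denotes absolute constants.

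\subsection{Shadow size under correlated Gaussian noise}

The shadow vertex rule visits vertices of the polyhedron $\{x:Ax\le\one\}$ that maximize objectives from a two-dimensional subspace. It is customary to count them on the polar side.

\begin{definition}\label{def-shadow}
Let $Q(A)$ be the convex hull of $a_1,\ldots,a_n$. For a two-dimensional affine subspace $W\subseteq\R^d$, the \emph{shadow size} $N(A,W)$ is the number of $(d-1)$-dimensional faces of $Q(A)$ that meet $W$.
\end{definition}

We always have $N(A,W)\le n^d$. Suppose that $W$ is a linear subspace, in which case we call it a \emph{plane}. Then $N(A,W)$ is invariant under scaling $A$. If a vertex of $\{Ax\le\one\}$ maximizes a nonzero objective from $W$, that objective is a nonnegative combination of the tight rows, so these rows span a face meeting $W$. Hence $N(A,W)$ bounds the number of such vertices.

Let the rows of $A$ have means of norm at most one, and let the entries carry independent Gaussian noise of small variance $\sigma^2$. Spielman and Teng \cite{ST} proved that $\E N(A,W)$ is polynomial in $n$, $d$ and $1/\sigma$. After the work of Deshpande and Spielman \cite{DS} and Vershynin \cite{Ver}, Dadush and Huiberts \cite{DH} obtained the bound $\sigma^{-2}\,\mathrm{poly}(d,\log n)$. Huiberts, Lee and Zhang \cite{HLZ} lowered the exponent of $1/\sigma$ to $3/2$. Bach and Huiberts \cite{BH} reached the optimal exponent $1/2$ when one direction of $W$ is random.

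These proofs use independent rows with densities on $\R^d$. By conditioning, they extend to Gaussian noise whose $nd\times nd$ covariance matrix dominates $\sigma^2I$, but they do not cover noise supported on a proper subspace. Kelner and Spielman \cite{KS}, and Bach, Black, Huiberts and Kafer \cite{BBHK}, leave $A$ unperturbed and randomize the right-hand side and the objective. Their shadow bounds depend on geometric parameters of the polyhedron, such as its roundness or mean width.

We replace independence with the following condition.

\begin{definition}\label{def-sb}
An $n\times d$ matrix $A$ with jointly Gaussian entries satisfies the \emph{rank-$r$ small-ball condition at scale $\sigma>0$} if
\begin{equation}\label{sb}
\Var\langle Z,A\rangle\ge\sigma^2\|Z\|_F^2
\end{equation}
for every matrix $Z$ of rank at most $r$. It satisfies the \emph{local} rank-$r$ condition if \eqref{sb} holds for those $Z$ that also have at most $2d$ nonzero rows.
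\end{definition}

For $r=1$, this is the global small-ball condition of \cite{Nie} for $A-\E A$, up to a constant factor in the scale. Our main result uses the next case.

\begin{theorem}\label{main}
There is an absolute constant $c_{1.3}$ with the following property. Let $A$ have jointly Gaussian entries, with $\E|a_j|^2\le1$ for every $j$. If $A$ satisfies the rank-two small-ball condition at scale $\sigma$, then every plane $W$ satisfies
$$\E N(A,W)\le \frac{c_{1.3}\,d^5}{\sigma}\log^2\frac n\sigma .$$
\end{theorem}

As a by-product, the exponent of $1/\sigma$ is smaller than that of \cite{HLZ} for a fixed plane and independent noise. The powers of $d$ and of the logarithm are larger, and we have not optimized them. If a polynomial dependence on $n$ is acceptable, the hypothesis is only needed for the joint laws of $2d$ rows.

\begin{theorem}\label{main-local}
There is an absolute constant $c_{1.4}$ with the following property. Let $A$ have jointly Gaussian entries, with $\E|a_j|^2\le1$ for every $j$. If $A$ satisfies the local rank-two small-ball condition at scale $\sigma$, then every plane $W$ satisfies
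$$\E N(A,W)\le (n/\sigma)^{c_{1.4}}.$$
\end{theorem}

We do not know whether the rank-one condition suffices in either theorem.

The difficulty is that a singular value bound concerns one fixed submatrix, while a shadow path selects its bases among exponentially many. We must prove non-degeneracy conditionally on an exponentially unlikely event, and we cannot resample a row without changing all the others.

We use the fact that the event has a bilinear certificate. A facet with normal $x$ meets $W$ at a point with barycentric coordinates $y$ exactly when $Ax$ and $A^Ty$ satisfy certain linear equations and inequalities. The Kac--Rice formula lets us fix $(x,y)$ first, at the price of a Jacobian. Once $(x,y)$ is fixed, every linear functional of $(Ax,A^Ty)$ has rank at most two. A short translation of the noise therefore pushes the nearby points away from the facet and shifts the intersection point by a prescribed vector. We have little control over what this does to the rest of the matrix, and hence to the Jacobian. But the Jacobian is a polynomial of degree less than $2d$ along the translation, so it cannot be much larger at the starting point than at all later times. This reduces the problem to a randomly shifted plane and facets with large slacks.

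The reduction is the new step. The count that follows it uses the separation argument of \cite{HLZ}, with separation obtained from slacks and multipliers as in \cite{BH}. Enlarging slacks to lengthen edges goes back to \cite{KS}. The Kac--Rice formula takes the place of the Blaschke change of variables in \cite{Bor,ST}.

\subsection{Smoothed complexity of the simplex method}

To \emph{solve} the program $\max\{c^Tx:Ax\le b\}$ means to find an optimal vertex, to certify infeasibility, or to find $x$ with $Ax\le0$ and $c^Tx>0$. We use the deterministic method described in \cite[Section 4]{DH}: Borgwardt's dimension-by-dimension algorithm \cite{Bor}, followed by Vershynin's interpolation \cite{Ver}.

\begin{theorem}\label{main-alg}
Let $n\ge d+2$ and let $c\ne0$ be deterministic. Suppose that the $n\times(d+1)$ matrix $[A\mid b]$ has jointly Gaussian entries, and that each of its rows has expected squared norm at most one. Under the rank-two small-ball condition at scale $\sigma$, the method solves the program almost surely, and its expected number of pivots is
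$$O\left(\frac{d^6}{\sigma}\log^2\frac n\sigma\right).$$
Under the local rank-two condition, the expected number of pivots is $(n/\sigma)^{O(1)}$.
\end{theorem}

For independent noise, the randomized method of \cite{BH} is faster. Theorem \ref{main-alg} applies to correlated models that its analysis does not cover.

\subsection{Number of random variables}

The coefficients of a linear program are often derived from far fewer measured quantities. A linear model for this situation is
\begin{equation}\label{model}
A=A_0+\delta\sum_{s=1}^k g_sM_s,\qquad \sum_{s=1}^k\|M_s\|_F^2\le1,\qquad 0<\delta\le1,
\end{equation}
where the rows of $A_0$ have norm at most one and, unless stated otherwise, $g_1,\ldots,g_k$ are independent standard normal variables. The matrices $M_s$ are fixed first, and $A_0$ and $W$ may depend on them.

For the condition number, perturbations with few random variables were studied by Shah and Silwal \cite{SS} and by Chenakkod, Derezi\'nski, Dong and Rudelson \cite{CDDR}. For the shadow size, the results quoted above require $k\ge nd$. It turns out that $k$ need not depend on the number of constraints.

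\begin{theorem}\label{main-few}
There is an absolute constant $c_{1.6}$ with the following property. For all $n>d\ge 2$, there are matrices $M_1,\ldots,M_{7d}$ such that the model \eqref{model} satisfies
$$\E N(A,W)\le(n/\delta)^{c_{1.6}}$$
for every $A_0$, every $\delta$ and every plane $W$.
\end{theorem}

The proof shows that most choices of the $M_s$ work. The Gaussian law can also be relaxed if each functional is detected by many terms, as in \cite[Theorem 1.8]{Nie}. We state this for uniform coefficients, the non-Gaussian example singled out in that paper.

\begin{theorem}\label{main-unif}
There is an absolute constant $c_{1.7}$ with the following property. In \eqref{model}, let $\delta=1$ and let the $g_s$ be independent and uniform on $[-1,1]$. Let $0<\alpha\le1$. Suppose that for every $Z$ of rank at most two with at most $2d$ nonzero rows, at least $c_{1.7}\,d\log(n/\alpha)$ indices $s$ satisfy $|\langle Z,M_s\rangle|\ge\alpha\|Z\|_F$. Then every plane $W$ satisfies
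$$\E N(A,W)\le(nk/\alpha)^{c_{1.7}}.$$
\end{theorem}

Our last result limits how small $k$ can be.

\begin{theorem}\label{main-lower}
Let $k$ and $L$ be positive integers, and suppose that
$$n\ge2d,\qquad \delta\le n^{-6},\qquad d\ge10(k+1)^LL\log\frac1\delta .$$
For every choice of $M_1,\ldots,M_k$ in \eqref{model}, there are $A_0$ and a plane $W$ such that
$$\Prob\left(N(A,W)\ge\tfrac15\,\delta^{-L/4}\right)\ge\tfrac34 .$$
\end{theorem}

Take $n=2d$ and $\delta=n^{-6}$. If $k=d^{o(1)}$, then $L$ can tend to infinity, and the shadow size is superpolynomial. So the number of Gaussian variables needed for a polynomial shadow bound lies between $d^{\Omega(1)}$ and $7d$. We leave open whether $d^{\varepsilon}$ variables suffice for each fixed $\varepsilon>0$.

\section{Proofs of Theorem \ref{main} and Theorem \ref{main-local}}

In this section $A$ satisfies the assumptions of Theorem \ref{main-local}. Write
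$$A=A_0+\M g,$$
where $g$ is a standard Gaussian vector in $\R^k$ with density $\gamma$, where $k\le nd$, and where $\M:\R^k\to\R^{n\times d}$ is linear. Then $\Var\langle Z,A\rangle=|\M^*Z|^2$. The moment assumption implies that $\sigma\le1$ and that
\begin{equation}\label{rows}
\text{every row of $\M h$ has norm at most $|h|$.}
\end{equation}

Fix the plane $W$, and let $\pi$ be the orthogonal projection onto $W^\perp$. For $w\in W^\perp$, put $N(w)=N(A,W+w)$. When $d=2$, we have $W^\perp=\{0\}$ and empty determinants equal one.

\subsection{Flags and the Kac--Rice formula}

General position follows from the argument of Flanders \cite{Fl}, as in \cite[Theorem 2.1]{Nie}.

\begin{lemma}\label{generic}
Let $X=X_0+UAV$ be a square matrix, where $X_0,U,V$ are deterministic. Suppose that $U$ has independent rows and at most $2d$ nonzero columns, and that $V$ has independent columns. Then $X$ is almost surely nonsingular.
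\end{lemma}

\begin{proof}
Choose a value of $g$ at which $X$ has maximal rank. Suppose that $X$ is singular there, with nonzero left and right null vectors $p$ and $q$. By \eqref{sb}, the affine function $p^TXq$ of $g$ is not constant. A small step in a direction in which it changes increases the rank of $X$, a contradiction. So $\det X$ is a nonzero polynomial in $g$.
\end{proof}

Fix $w\in W^\perp$. By Lemma \ref{generic}, the following hold almost surely.
\begin{enumerate}
\item Any $d+1$ of the points $a_j$ are affinely independent.
\item Any $d-1$ of the points $\pi a_j$ are affinely independent.
\item Any $d-2$ of the vectors $\pi a_j-w$ are linearly independent.
\end{enumerate}
Thus $Q(A)$ is a simplicial $d$-polytope. The subspace $W+w$ misses its faces of dimension less than $d-2$ and is transversal to its ridges, the faces of dimension $d-2$. Hence $Q(A)\cap(W+w)$ is empty or a polygon, whose $N(w)$ edges lie on facets and whose $N(w)$ vertices lie in the relative interiors of ridges.

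A \emph{flag} is an edge of this polygon together with one of its endpoints, so there are $2N(w)$ flags. A flag is described by the following data:
\begin{itemize}
\item the index set $I$ of the ridge, with $|I|=d-1$, and the index set $B=I\cup\{i\}$ of the facet;
\item the outer unit normal $x$ of the facet;
\item the barycentric coordinates $y$ of the endpoint, which lie in the open simplex $\Delta_I\subseteq\R^n$ of probability vectors with support $I$.
\end{itemize}
Its \emph{slacks} are the numbers $s_j=(a_i-a_j)^Tx$ for $1\le j\le n$.

Fix $(I,i)$. For $z=(x,y)\in S^{d-1}\times\Delta_I$, define $s_j$ by the same formula, and put
$$\Phi(z,g)=\left((s_j)_{j\in I},\ \pi A^Ty\right),\qquad H(z,w)=\{g\in\R^k:\Phi(z,g)=(0,w)\}.$$
Almost surely, $z$ describes a flag if and only if $g\in H(z,w)$ and all slacks are nonnegative. Both $z$ and $\Phi$ range over spaces of dimension $2d-3$. Let $J(z,g)$ be the determinant of $D_z\Phi$ in orthonormal frames. It is nonzero at every flag, by properties 1 and 2. For fixed $z$, it is a polynomial in $g$ of degree at most $2d-3$.

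The map $\Phi(z,\cdot)$ is affine, and its linear part $\Lambda_z$ is surjective. Indeed, a linear combination of its coordinates equals $\langle Z,A\rangle$ with
$$Z=\sum_{j\in I}u_j(e_i-e_j)x^T+yv^T,\qquad v\in W^\perp .$$
If this function is constant, then $Z=0$ by \eqref{sb}. Summing the rows gives $v=0$, and then $u=0$. Consequently, for fixed $z$, the sets $H(z,w)$ are parallel affine subspaces. Put $\mu(dz)=\det(\Lambda_z\Lambda_z^T)^{-1/2}\,dz$.

\begin{lemma}\label{kac-rice}
For every nonnegative measurable function $f$,
$$\E\sum_{z:\ g\in H(z,w),\ J(z,g)\ne0}f(z,g)=\int\mu(dz)\int_{H(z,w)}f(z,g)\,|J(z,g)|\,\gamma(g)\,dg,$$
where the inner integral is taken against Lebesgue measure on $H(z,w)$.
\end{lemma}

\begin{proof}
This is the Kac--Rice formula; see \cite[Chapter 6]{AW} for background. By a partition of unity in $z$, we may assume that $g=(g',g'')$, where the block $\Lambda'_z$ of $\Lambda_z$ acting on $g'$ is invertible. For fixed $g''$, the equation $\Phi=(0,w)$ defines a smooth map $z\mapsto g'$ with Jacobian $|J|/|\det\Lambda'_z|$. Apply the area formula to this map and integrate over $g''$. The result follows because Lebesgue measure on $H(z,w)$ is $\det(\Lambda_z\Lambda_z^T)^{1/2}|\det\Lambda'_z|^{-1}dg''$.
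\end{proof}

\subsection{A transference inequality}

We fix an integer $m\ge d$ and real numbers
$$0<\theta\le1,\qquad 0<\tau\le\frac{\theta}{32m},\qquad R=1+2\sqrt{d\log n}.$$

\begin{definition}\label{def-steer}
Consider index sets $B\subseteq T$ with $|B|=d$ and $|T|\le m$, a unit vector $x\in\R^d$, a probability vector $y$ supported in $B$, and a vector $\xi\in\R^d$ with $|\xi|\le1$. A \emph{steering field} assigns to these data a vector $h\in\R^k$, continuous in $(x,y,\xi)$, such that
\begin{gather}
(\M h)^Ty=\tau\xi,\qquad ((\M h)x)_j=\tau\left(\xi^Tx-\one_{\{j\notin B\}}\right)\quad\text{for }j\in T,\label{steer1}\\
|h|\le1,\qquad \|(\M h)x\|_\infty\le\frac{\theta}{16m}.\label{steer2}
\end{gather}
Given a steering field, let $\G$ be the set of $g$ with the following properties.
\begin{enumerate}
\item[(G1)] We have $|a_j|\le R$ for every $j$.
\item[(G2)] For every unit vector $x$, at most $m$ indices $j$ satisfy $a_j^Tx\ge\max_r a_r^Tx-\theta$.
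\item[(G3)] We have $g^Th\le1$ for every value $h$ of the field.
\end{enumerate}
\end{definition}

Until the end of the next subsection, we assume that a steering field is given. The Jacobian is handled by a classical property of Chebyshev polynomials.

\begin{lemma}\label{cheb}
There are $t_0,\ldots,t_{2d}\in[\frac1{4d^2},1]$ and $\kappa_0,\ldots,\kappa_{2d}\ge0$ with $\sum_q\kappa_q\le5$ such that
$$|p(0)|\le\sum_q\kappa_q|p(t_q)|$$
for every real polynomial $p$ of degree at most $2d$.
\end{lemma}

\begin{proof}
Put $D=2d$. Let the $t_q$ be the extremal points of the Chebyshev polynomial of degree $D$ for the interval $[D^{-2},1]$. Let $\kappa_q$ be the absolute value at $0$ of the $q$-th Lagrange basis polynomial. The signs of these values alternate, so $\sum_q\kappa_q$ is the absolute value at $0$ of the Chebyshev polynomial itself. This equals
$$\cosh\left(D\log\frac{D+1}{D-1}\right)\le\cosh(2\log3)<5.\qedhere$$
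\end{proof}

For $0<t\le1$, let $F_t(w)$ be the number of flags of $W+w$ with $s_j\ge t\tau$ for all $j\notin B$. We set $F_t(w)=0$ if some row of $A$ has norm greater than $2R$. The next lemma is the central step.

\begin{lemma}\label{transfer}
For all $w,\xi\in W^\perp$ with $|\xi|\le1$,
$$\E\left(N(w)\one_\G\right)\le5\sum_q\kappa_q\,\E F_{t_q}(w+t_q\tau\xi).$$
\end{lemma}

\begin{proof}
Put $\lambda=\theta/(2m)$. Fix $(I,i)$, a point $z=(x,y)$, and $l\in\{1,\ldots,2m\}$. For $T\supseteq B$ with $|T|\le m$, define
$$S_{l,T}=\left\{g\in\G\cap H(z,w):\ 0\le s_j\le(l-1)\lambda\text{ for }j\in T,\ \ s_j>l\lambda\text{ for }j\notin T\right\}.$$
For $0<t\le1$, define
$$S'_t=\left\{g\in H(z,w+t\tau\xi):\ s_j\ge t\tau\text{ for }j\notin B,\ \ \max_j|a_j|\le2R\right\}.$$
Let $h_T$ be the value of the field at $(B,T,x,y,\xi)$. It does not depend on $g$.

We claim that, as $T$ varies, the translates $S_{l,T}+th_T$ are pairwise disjoint subsets of $S'_t$. By \eqref{steer1}, the translation adds $t\tau\xi$ to $\pi A^Ty$. It leaves the slacks in $B$ equal to zero and adds $t\tau$ to the slacks in $T\setminus B$. By \eqref{steer2}, it changes every slack by at most $\lambda/4$, so the slacks outside $T$ remain greater than $3\lambda/4\ge\tau$. By \eqref{rows} and (G1), the new rows have norm at most $R+1\le 2R$. This proves the inclusion. Disjointness holds because $T$ can be recovered from the translated point as $\{j:s_j<(l-\frac12)\lambda\}$.

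For $g\in S_{l,T}$, property (G3) gives
$$\frac{\gamma(g)}{\gamma(g+th_T)}=\exp\left(t\,g^Th_T+\tfrac12t^2|h_T|^2\right)\le e^{3/2}<5.$$
Apply Lemma \ref{cheb} to the polynomial $t\mapsto J(z,g+th_T)$. We obtain
$$|J(z,g)|\gamma(g)\le5\sum_q\kappa_q\,|J(z,g+t_qh_T)|\,\gamma(g+t_qh_T).$$
A translation between parallel affine subspaces preserves Lebesgue measure, so the claim yields
\begin{equation}\label{fiber}
\sum_T\int_{S_{l,T}}|J|\gamma\,dg\le5\sum_q\kappa_q\int_{S'_{t_q}}|J|\gamma\,dg .
\end{equation}

Integrate \eqref{fiber} against $\mu(dz)$, sum over $l$ and $(I,i)$, and apply Lemma \ref{kac-rice} to both sides. The right side becomes
$$2m\cdot5\sum_q\kappa_q\E F_{t_q}(w+t_q\tau\xi).$$
On $\G$, a flag has at most $m$ slacks in $[0,\theta]$, by (G2). So at least $m$ of the $2m$ intervals $((l-1)\lambda,l\lambda]$ contain none of its slacks. The flag is counted on the left side for each such $l$. The left side is therefore at least $m\,\E(2N(w)\one_\G)$.
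\end{proof}

\subsection{Counting flags with large slacks}

\begin{lemma}\label{count}
If a steering field exists, then
$$\sup_{w\in W^\perp}\E N(w)\le\frac{CRd^3}{\tau}+2n^d\,\Prob(g\notin\G).$$
\end{lemma}

\begin{proof}
Let $N^*\le n^d$ denote the supremum, and put
$$s_*=\frac{\tau}{32Rd^3},\qquad \beta=\frac{s_*}{600d}.$$
Call a vertex of the polygon \emph{unbalanced} if one of its $d-1$ barycentric coordinates is less than $\beta$. Let $U(w)$ be the number of unbalanced vertices. We fix $t\in[\frac1{4d^2},1]$ and, for now, a matrix $A$ in general position whose rows have norm at most $2R$.

We first bound $F_t$ deterministically. Take a flag counted by $F_t(w)$, with edge $e$ and endpoint $p$. Let $e'$ be the other edge at $p$, let $p'$ be the other endpoint of $e'$, and let $\varphi$ be the exterior angle at $p$. The facet containing $e'$ has index set $I\cup\{j\}$ for some $j\notin B$. The ridge containing $p'$ belongs to this facet and differs from the ridge $I$, so it has $a_j$ as a vertex.

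If $p'$ is balanced, its weight on $a_j$ is at least $\beta$. It then lies at distance at least $\beta t\tau$ from the hyperplane of the facet $B$, and hence from the line through $e$. Therefore $\mathrm{length}(e')\,\varphi\ge\beta t\tau$. The polygon has perimeter at most $4\pi R$, and its exterior angles sum to $2\pi$. By the Cauchy--Schwarz inequality, the sum of $(\mathrm{length}(e')\,\varphi)^{1/2}$ over all flags is at most $18\sqrt R$. Each vertex plays the role of $p'$ for two flags, so
\begin{equation}\label{separate}
F_t(w)\le18\sqrt{\frac{R}{\beta t\tau}}+2U(w)\le\frac{CRd^3}{\tau}+2U(w).
\end{equation}

Next we show that a random shift leaves few unbalanced vertices. Let $\xi\in W^\perp$ be independent of $g$, with density proportional to $e^{-2d|\xi|}$. Then $\E|\xi|=(d-2)/(2d)$, so $\Prob(|\xi|\le1)\ge\frac12$. Fix $w_0\in W^\perp$ and put $w=w_0+t\tau\xi$. The logarithm of the density $\psi$ of $w$ is $(8d^3/\tau)$-Lipschitz.

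For $d=2$ no vertex is unbalanced, so let $d\ge3$. The subspace $W+w$ meets a given ridge exactly when $w$ lies in its projection to $W^\perp$, a simplex of diameter at most $4R$. Projection preserves barycentric coordinates. On the event that the ridge is met, the coordinate $y_j$ has density proportional to
$$s\longmapsto(1-s)^{d-3}\int\psi\big((1-s)v+s\,\pi a_j\big)\,dv,$$
where $v$ ranges over the face of the projected simplex opposite to $\pi a_j$. On $[0,s_*]$ this function varies by a factor of at most $e(1-s_*)^{-d}<3$. So the conditional probability that $y_j<\beta$ is at most $3\beta/s_*$. Summing over $j$ and over the ridges gives
$$\E_\xi U(w)\le\tfrac1{200}\,\E_\xi N(w).$$

Now take the expectation over $A$, recalling that $F_t=0$ when a row has norm greater than $2R$. With \eqref{separate}, we get
$$\E_\xi\E F_t(w_0+t\tau\xi)\le\frac{CRd^3}{\tau}+\frac{N^*}{100}.$$
Averaging Lemma \ref{transfer} over the event $|\xi|\le1$ costs a factor of at most two. Thus
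$$\E N(w_0)\le50\left(\frac{CRd^3}{\tau}+\frac{N^*}{100}\right)+n^d\,\Prob(g\notin\G).$$
Take the supremum over $w_0$ and rearrange.
\end{proof}

\subsection{Construction of steering fields}

This is where we use the small-ball condition quantitatively for rank two. Take data $(B,T,x,y,\xi)$ as in Definition \ref{def-steer}. Let $T'\supseteq T$ be a set of rows such that \eqref{sb} holds for all matrices of rank at most two supported on these rows. Let $P$ be the orthogonal projection of $\R^{n\times d}$ onto the linear space
$$\mathcal T=\{ux^T+yv^T:\ u\in\R^n\text{ supported in }T',\ v\in\R^d\}.$$
Every element of $\mathcal T$ satisfies \eqref{sb}. So the operator $K=P\M\M^*P+\mathrm{Id}-P$ dominates $\sigma^2\,\mathrm{Id}$. Define
\begin{equation}\label{def-h}
Z_0=\tau\left(\one_T\,\xi^T-\one_{T\setminus B}\,x^T\right),\qquad h=\M^*K^{-1}PZ_0 .
\end{equation}

\begin{lemma}\label{steer}
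The vector $h$ satisfies \eqref{steer1}. Moreover, $((\M h)x)_j=0$ for $j\in T'\setminus T$, and
$$|h|\le2\tau\sqrt m/\sigma .$$
\end{lemma}

\begin{proof}
The matrix $Z_1=K^{-1}PZ_0$ belongs to $\mathcal T$, and $P\M h=KZ_1=PZ_0$. Thus $(\M h)^Ty=Z_0^Ty=\tau\xi$, and $(\M h)x$ agrees with $Z_0x$ on $T'$. This proves the identities. For the norm, \eqref{sb} gives $\|Z_1\|_F\le|h|/\sigma$, and so
$$|h|^2=\langle Z_1,\M h\rangle=\langle Z_1,Z_0\rangle\le\frac{|h|}{\sigma}\cdot2\tau\sqrt m.\qedhere$$
\end{proof}

Both $|g|$ and $|a_j|$ are $1$-Lipschitz functions of $g$. Since $k\le nd$, Gaussian concentration gives
\begin{equation}\label{tails}
\Prob(\text{(G1) fails})\le n^{-d},\qquad\Prob(|g|>3n)\le n^{-d}.
\end{equation}
To verify (G2), we fix a $\frac{\theta}{2R}$-net $\mathcal X$ of $S^{d-1}$ with at most $(5R/\theta)^d$ elements. If (G1) holds and (G2) fails, then some $x\in\mathcal X$ is \emph{crowded}, meaning that more than $m$ coordinates of $Ax$ lie within $2\theta$ of the largest one.

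\subsection{Proof of Theorem \ref{main}}

Put $\ell=\log(n/\sigma)$. With a sufficiently large absolute constant $C_0$, take
$$m=\lceil C_0d\ell\rceil,\qquad\theta=\frac{\sigma}{24\sqrt m},\qquad\tau=\frac{\theta}{32m},\qquad T'=\{1,\ldots,n\}.$$
Lemma \ref{steer} gives $|h|\le1/m$ and $\|(\M h)x\|_\infty\le2\tau$. So \eqref{def-h} is a steering field.

We begin with (G2), which is trivial if $m\ge n$. Otherwise, fix $x\in\mathcal X$. By \eqref{sb}, the covariance of $Ax$ dominates $\sigma^2I$. We may therefore write $Ax=b+\sigma\zeta$ in distribution, where $\zeta$ is a standard Gaussian vector independent of $b$.

Let $S$ index the $m$ largest coordinates of $b+\sigma\zeta$, and let $v$ be the next largest value. Condition on $b$, on $S$, and on the coordinates outside $S$. The variables $\zeta_j$ with $j\in S$ are then independent standard normals, conditioned to exceed $u_j=(v-b_j)/\sigma$. The probability that $u_j>2\sqrt m$ for some $j\in S$ is at most
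$$\Prob\left(\max_j\zeta_j>2\sqrt m\right)\le ne^{-2m}\le e^{-m}.$$
The hazard rate of the standard normal law at $u$ is at most $\max\{u,0\}+1$. Hence, when $u_j\le2\sqrt m$,
$$\Prob\left(\zeta_j\le u_j+\frac{2\theta}{\sigma}\ \Big|\ \zeta_j>u_j\right)\le\frac{2\sqrt m+2}{12\sqrt m}\le\frac13 .$$
If $x$ is crowded, all $m$ of these events occur. So $x$ is crowded with probability at most $2e^{-m}$. For large $C_0$ we have $2e^{-m}(5R/\theta)^d\le n^{-d}$, which bounds the probability that some point of $\mathcal X$ is crowded.

We turn to (G3). With $\hat y=y/|y|$, the projection is
$$PZ=Z-(I-\hat y\hat y^T)Z(I-xx^T).$$
We have $|y|\ge d^{-1/2}$, $\|\M\|\le\sqrt n$ and $\|K^{-1}\|\le\sigma^{-2}$. It follows from \eqref{def-h} that, for fixed $(B,T)$, the vector $h$ is an $(n/\sigma)^C$-Lipschitz function of $(x,y,\xi)$. These parameters range over a bounded subset of $\R^{3d}$, and there are at most $n^{2m}$ pairs $(B,T)$. So the set of values of the field has a $\frac1{6n}$-net of size at most $n^{2m}e^{Cd\ell}$.

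Each $h$ in this net satisfies $\Prob(g^Th>\frac12)\le e^{-m^2/8}$. Together with \eqref{tails}, this gives
$$\Prob(\text{(G3) fails})\le n^{-d}+n^{2m}e^{Cd\ell}e^{-m^2/8}\le2n^{-d}$$
when $C_0$ is large.

Altogether $\Prob(g\notin\G)\le4n^{-d}$. Since $R\le C(d\ell)^{1/2}$ and $1/\tau\le C(d\ell)^{3/2}/\sigma$, Lemma \ref{count} gives $\E N(A,W)\le Cd^5\ell^2/\sigma$. \qed

\subsection{Proof of Theorem \ref{main-local}}

Take
$$m=2d,\qquad\theta=\frac{\sigma^3}{(15Rn^3)^2},\qquad\tau=\frac{\sigma\theta}{100n^2},\qquad T'=T.$$
Lemma \ref{steer} gives $|h|\le\theta/(32n)\le\theta/(16m)$. By \eqref{rows}, formula \eqref{def-h} defines a steering field. Property (G3) holds whenever $|g|\le3n$.

Fix $x\in\mathcal X$ and $2d$ coordinates of $Ax$. Their covariance dominates $\sigma^2I$. So they all lie within $2\theta$ of the first of them with probability at most $(2\theta/\sigma)^{2d-1}$. Since $2d-1\ge3d/2$, the probability that some point of $\mathcal X$ is crowded is at most
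$$n^{2d}\left(\frac{5R}{\theta}\right)^d\left(\frac{2\theta}{\sigma}\right)^{3d/2}\le\left(15Rn^2\theta^{1/2}\sigma^{-3/2}\right)^d=n^{-d}.$$
By \eqref{tails}, $\Prob(g\notin\G)\le3n^{-d}$. Lemma \ref{count} now gives $\E N(A,W)\le(n/\sigma)^C$. \qed

\section{Proofs of Theorems \ref{main-alg}, \ref{main-few} and \ref{main-unif}}

\subsection{Proof of Theorem \ref{main-alg}}

We recall the method, to show that its reduction to shadow sizes does not use independence. Orthogonal changes of the $x$-coordinates preserve our assumptions, so let $c=e_1$. For $1\le j\le d+1$, let $A^{(j)}$ consist of the first $j$ columns of $[A\mid\one-b]$, and put
$$P_j=\{x\in\R^j:A^{(j)}x\le\one\}.$$
By Lemma \ref{generic}, almost surely all square submatrices of $A^{(j)}$ are nonsingular and any $j+1$ of its rows are affinely independent. This excludes degenerate pivots.

Maximizing $x_1$ over $P_1$ is immediate. Suppose that a vertex maximizing $x_1$ over $P_{j-1}$ is known, with dual solution $y$. Then $(A^{(j)})^Ty\in e_1+\R e_j$. So this vertex, with a zero appended, lies on an edge of $P_j$ that maximizes an objective from $W_j=\Span(e_1,e_j)$.

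For $j\le d$, the shadow vertex rule in $W_j$ leads from this edge to a maximizer of $x_1$ over $P_j$, or to an improving ray. In the second case, padding its direction with zeros gives $x$ with $Ax\le0$ and $c^Tx>0$.

For $j=d+1$, we follow the shadow path in the direction of increasing $x_{d+1}$. Each point of the path maximizes $x_1$ on its slice of $P_{d+1}$, and the slice $x_{d+1}=1$ is $\{Ax\le b\}$. Either the path reaches this slice and gives an optimal vertex, or it ends at a maximum of $x_{d+1}$ below one and certifies infeasibility.

The number of pivots is thus at most
$$\sum_{j=2}^{d+1}\left(N(A^{(j)},W_j)+1\right).$$
Each matrix $\frac12A^{(j)}$ has rows of expected squared norm at most one. It inherits the rank-two condition, or the local one, at scale $\sigma/2$. Apply Theorem \ref{main} or Theorem \ref{main-local} to each term. \qed

\subsection{Proof of Theorem \ref{main-few}}

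Let $\mathcal Z$ be the set of $n\times d$ matrices of Frobenius norm one, of rank at most two, and with at most $2d$ nonzero rows. Each has the form $UV^T$, where $U$ is an $n\times2$ matrix of Frobenius norm one supported on those rows and $V$ has two orthonormal columns. There are at most $n^{2d}$ supports and $6d$ bounded parameters. So for $0<\varepsilon\le1$, the set $\mathcal Z$ has an $\varepsilon$-net of size at most
\begin{equation}\label{net}
n^{2d}(C/\varepsilon)^{6d}.
\end{equation}

Let the entries of $M_1,\ldots,M_{7d}$ be independent centered Gaussians of standard deviation $1/(10n^{3/2})$. By Markov's inequality, $\sum_s\|M_s\|_F^2\le1$ with probability at least $0.93$. On this event the function
$$f(Z)=\Big(\sum_s\langle Z,M_s\rangle^2\Big)^{1/2}$$
is $1$-Lipschitz. For fixed $Z\in\mathcal Z$, we have $\Prob(f(Z)\le2\varepsilon)\le(20n^{3/2}\varepsilon)^{7d}$. By \eqref{net}, the probability that this happens somewhere on the net is at most $(Cn^{13}\varepsilon)^d$.

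Take $\varepsilon$ to be a small absolute constant times $n^{-13}$. Then, with probability at least $0.9$, the normalization holds and $f\ge\varepsilon$ on all of $\mathcal Z$. Fix such matrices. For every $A_0$ and $\delta$, the matrix $A/2$ satisfies the assumptions of Theorem \ref{main-local} at scale $\delta\varepsilon/2$. \qed

\subsection{Proof of Theorem \ref{main-unif}}

Put $r=2\sqrt{d\log(nk)}$. Let $u$ be uniform on $[-\frac12,\frac12]$, and let $\zeta$ be an independent standard normal variable conditioned on $|\zeta|\le r$. Then $u+\zeta/(2r)$ takes values in $[-1,1]$ and has density at most one. The uniform law on $[-1,1]$ is therefore an equal mixture of this law and another law on $[-1,1]$.

Generate each $g_s$ from this mixture, and let $S$ be the random set of indices that use the first component. Removing the conditioning from the variables $\zeta_s$ changes the joint law by at most $2ke^{-r^2/2}\le n^{-d}$ in total variation. It changes $\E N(A,W)$ by at most one, so we remove it.

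Take an $\alpha/2$-net of $\mathcal Z$. For each of its points $Z$, the probability that no $s\in S$ satisfies $|\langle Z,M_s\rangle|\ge\alpha$ is at most $2^{-c_{1.7}d\log(n/\alpha)}$. Choose $c_{1.7}$ large and use \eqref{net}. Outside an event of probability $n^{-d}$, every $Z\in\mathcal Z$ then has an index $s\in S$ with $|\langle Z,M_s\rangle|\ge\alpha/2$. The exceptional event contributes at most one to the expectation.

Off that event, condition on everything except $(\zeta_s)_{s\in S}$. The matrix $A$ is now jointly Gaussian and satisfies the local rank-two condition at scale $\alpha/(4r)$. Its rows have expected squared norm at most $(1+\sqrt k)^2+1\le5k$. Apply Theorem \ref{main-local} to $A/\sqrt{5k}$. \qed

\section{Proof of Theorem \ref{main-lower}}

As in the lower bound of \cite{HLZ}, we start from a polytope with few facets whose shadow approximates a curve very closely. We then surround it with $L$ layers of auxiliary constraints. Each layer nearly fixes the coordinates on which the noise of the preceding layer depends.

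Put
$$\eta=\sqrt\delta,\qquad p=\lceil L\log_4(1/\eta)\rceil,\qquad\varepsilon=\frac1{8d}.$$
The assumptions imply
\begin{equation}\label{params}
(k+1)^L(3p+3)\le d-p-2,\qquad20\delta\sqrt d\le\varepsilon\eta .
\end{equation}

Let $\mathcal K$ be the set of $u=(u_0,\ldots,u_p)$ satisfying the $3p+2$ \emph{core constraints}
$$\pm2u_0\le1,\qquad-2u_i\le1,\qquad2u_i\pm4u_{i-1}\le1\qquad(1\le i\le p).$$
It contains the origin and lies in $[-\frac12,\frac12]^{p+1}$. For $|t|\le1$, define
$$\phi_t(u)=tu_0+\sum_{i=1}^p4^{-i}u_i,\qquad V_0(t)=\max_{\mathcal K}\phi_t\in[0,1].$$
The next lemma is the sawtooth approximation of the parabola; see Yarotsky \cite{Yar}.

\begin{lemma}\label{parabola}
There is a number $v_*$ such that $|V_0(t)-t^2/4-v_*|\le\eta^L$ for all $|t|\le1$.
\end{lemma}

\begin{proof}
Let $f_p(u_0)$ be the maximum of $\sum_{i=1}^p4^{-i}(u_i+\frac12)$ over $\mathcal K$ with $u_0$ fixed. Then $f_0=0$ and
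$$f_p(a)=\frac14\max\left\{a'+\tfrac12+f_{p-1}(a'):\ -\tfrac12\le a'\le\tfrac12-2|a|\right\}.$$
This recursion contracts the supremum norm on $[-\frac12,\frac12]$ by a factor of four, and it fixes the function $\frac14-a^2$. So $|f_p(a)-\frac14+a^2|\le4^{-p}\le\eta^L$. Finally, $\max_{|a|\le1/2}(ta-a^2)=t^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main-lower}]
Define nested subspaces $E_l\subseteq\R^d$ and sets of rows $I_l$ by $E_0=\{0\}$ and
$$I_l=\{1,\ldots,3p+3+\dim E_l\},\qquad E_{l+1}=\Span\{M_s^Te_i:\ i\in I_l,\ 1\le s\le k\}.$$
Then $|I_{l+1}|\le(k+1)|I_l|$. By \eqref{params}, we can enlarge $E_L$ to dimension $d-p-2$, and we enlarge $I_L$ accordingly. It has $d+2p+1\le n$ elements.

Choose orthonormal coordinates $x=(u,\rho,v)$, where $u\in\R^{p+1}$, $\rho\in\R$, and $v=(v_1,\ldots,v_{d-p-2})$ describes $E_L$ in a basis adapted to $E_1\subseteq\cdots\subseteq E_L$. The \emph{level} $l(j)$ is the least $l$ such that the $j$-th basis vector lies in $E_l$. Put $l(0)=0$.

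We specify the constraints $5A_0x\le\one$. The rows in $I_0$ are the core constraints and the auxiliary constraint $\rho\le1$, to which we give the label $j=0$. The rows in $I_l\setminus I_{l-1}$ are the auxiliary constraints $\rho+v_j\le1$ with $l(j)=l$. All remaining rows are zero. The rows of $A_0$ have norm at most one. Let $W$ be the plane spanned by the objectives
$$c_t^Tx=\phi_t(u)+\rho+\sum_{j\ge1}\eta^{l(j)}(\rho+v_j),\qquad|t|\le1,$$
and let $V(t)$ be the maximum of $c_t^Tx$ subject to $5Ax\le\one$.

By Markov's inequality, with probability at least $\frac34$ every row of $5(A-A_0)$ has norm at most $10\delta$. Assume this from now on. For a point $x$, let $\nu_j$ be the noise term in the auxiliary constraint $j$, and let $s_j$ be its slack:
$$s_0=1-\rho-\nu_0,\qquad s_j=1-\rho-v_j-\nu_j\quad(j\ge1).$$
Thus $v_j=s_0-s_j+\nu_0-\nu_j$. The affine map $x\mapsto(u,s)$ is a bijection, because a vector in the kernel of its linear part satisfies $|x|\le20\delta\sqrt d\,|x|$.

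Let $\omega_l$ be the largest absolute value at $x$ of a noise term in the rows $I_l$, including the core rows. Put
$$\omega=\max_{0\le l\le L}\eta^l\omega_l,\qquad S=\sum_{j\ge0}\eta^{l(j)}|s_j|,\qquad Y=\sum_{j\ge0}\eta^{l(j)}.$$
For $l<L$, the noise in the rows $I_l$ depends only on the coordinates $v_j$ of level at most $l+1$. These have absolute value at most $2\eta^{-l-1}(S+\omega)$. By \eqref{params}, we get $\eta^l\omega_l\le\varepsilon(S+\omega)$. At the last level we use
\begin{equation}\label{xbound}
\|x\|_\infty\le1+\|u\|_\infty+2\eta^{-L}(S+\omega),\qquad \omega_L\le10\delta\sqrt d\,\|x\|_\infty .
\end{equation}
Combining the two cases and absorbing $\varepsilon\omega$ gives
\begin{equation}\label{damp}
\omega\le2\varepsilon\left(S+\eta^L(1+\|u\|_\infty)\right).
\end{equation}
If all $s_j\ge0$, we also have
\begin{equation}\label{obj}
\left|c_t^Tx-\phi_t(u)-Y+S\right|\le d\omega .
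\end{equation}

Suppose that $x$ is feasible. Then $s\ge0$ and $u\in(1+\omega)\mathcal K$. So $\|u\|_\infty\le(1+\omega)/2$, and \eqref{damp} gives $\omega\le4\varepsilon(S+\eta^L)$. By \eqref{obj},
$$c_t^Tx\le V_0(t)+Y-S+(d+1)\omega\le V_0(t)+Y+\eta^L-S/4 .$$
This bounds $V(t)$ from above. With \eqref{xbound}, it also shows that the set of maximizers is bounded, and hence contains a vertex.

Conversely, let $u^*$ maximize $\phi_t$ on $\mathcal K$, and take the point with $s=0$ and $u=(1-\eta^L)u^*$. By \eqref{damp}, $\omega\le3\varepsilon\eta^L$, so the perturbed core constraints hold. By \eqref{xbound}, $\|x\|_\infty\le2$, so the perturbed zero rows hold as well. By \eqref{obj}, this feasible point has value at least $V_0(t)+Y-2\eta^L$.

With Lemma \ref{parabola}, we conclude that
$$\left|V(t)-t^2/4-v_*-Y\right|\le3\eta^L\qquad(|t|\le1).$$
If $V$ is affine on an interval of length $a$, then taking a second difference gives $a^2/8\le12\eta^L$, so $a\le10\eta^{L/2}$. Hence $V$ has at least $\frac15\eta^{-L/2}=\frac15\delta^{-L/4}$ linear pieces on $[-1,1]$. Different pieces come from different vertices of $\{5Ax\le\one\}$, each of which maximizes a nonzero objective from $W$. Therefore $N(A,W)=N(5A,W)\ge\frac15\delta^{-L/4}$.
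\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.

\bibitem{BBHK} E. Bach, A. E. Black, S. Huiberts and S. Kafer, Beyond smoothed analysis: analyzing the simplex method by the book, arXiv:2510.21613.

\bibitem{BH} E. Bach and S. Huiberts, Optimal smoothed analysis of the simplex method, arXiv:2504.04197.

\bibitem{Bor} K. H. Borgwardt, \emph{The Simplex Method: A Probabilistic Analysis}, Springer, 1987.

\bibitem{CDDR} S. Chenakkod, M. Derezi\'nski, X. Dong and M. Rudelson, Well-conditioned oblivious perturbations in linear space, arXiv:2604.23193.

\bibitem{DH} D. Dadush and S. Huiberts, A friendly smoothed analysis of the simplex method, STOC 2018, arXiv:1711.05667.

\bibitem{DS} A. Deshpande and D. A. Spielman, Improved smoothed analysis of the shadow vertex simplex method, FOCS 2005.

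\bibitem{Fl} H. Flanders, On spaces of linear transformations with bounded rank, \emph{J. London Math. Soc.} 37 (1962), 10--16.

\bibitem{HLZ} S. Huiberts, Y. T. Lee and X. Zhang, Upper and lower bounds on the smoothed complexity of the simplex method, STOC 2023, arXiv:2211.11860.

\bibitem{KS} J. A. Kelner and D. A. Spielman, A randomized polynomial-time simplex algorithm for linear programming, STOC 2006.

\bibitem{Nie} Z. Nie, Matrix anti-concentration inequalities with applications, STOC 2022, arXiv:2111.05553.

\bibitem{SS} R. Shah and S. Silwal, Smoothed analysis of the condition number under low-rank perturbations, arXiv:2009.01986.

\bibitem{ST} D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, \emph{J. ACM} 51 (2004), 385--463.

\bibitem{Ver} R. Vershynin, Beyond Hirsch conjecture: walks on random polytopes and smoothed complexity of the simplex method, \emph{SIAM J. Comput.} 39 (2009), 646--678.

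\bibitem{Yar} D. Yarotsky, Error bounds for approximations with deep ReLU networks, \emph{Neural Networks} 94 (2017), 103--114.

\end{thebibliography}

\end{document}
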